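# A Short Proof of the Central Limit Theorem in the Domain of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central limit theorems for means of graphs have to cope with a squared distance that is neither smooth nor convex. This note proves the central limit theorem of Jain and Obermayer, in corrected form, from Chebyshev's inequality, an elementary bound for convex functions, and the classical central limit theorem. The proof uses no empirical process theory and no moments beyond the second. A correction is unavoidable, because the published covariance is wrong already for graphs with two vertices. We obtain the published expansion under a condition that we show to be necessary and sufficient.

## 1 Introduction

Mean graphs serve as prototypes in clustering and quantization, and statistical inference about them requires their limit distribution. Jain and Obermayer [6, Theorem 4] stated that a sample mean of graphs behaves asymptotically like the ordinary average of the data, once each datum is optimally aligned with the population mean. The obstacle to a proof is that optimal alignments change when the candidate mean moves.

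Earlier work either excludes such changes by a support condition [7] or controls them with empirical process theory, as in the related results [5,9,11]. The proof for [6] is in a supplement that we have not seen, but the statement is modeled on [14, Theorem 5.23]. The shortest route known to us verifies the hypotheses of that theorem, as Pal [10] does on compact manifolds. As Pal points out, this leaves bracketing entropy bounds inside the cited result. They enter twice, for the rate of convergence [14, Corollary 5.53] and for the local expansion [14, Lemma 19.31], and their use rests on chaining.

This note (1) replaces both steps by a single elementary estimate, (2) deduces the central limit theorem from it, and (3) determines exactly when the expansion of [6] is true. The idea is that the gain from realigning a datum is convex, and that its expectation is at most quadratic because the mean is a minimizer. Both properties survive rescaling. One finite set of test points therefore controls every scale, and the error probabilities are bounded by a geometric series.

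Several ingredients are borrowed. Passing from pointwise variance bounds to uniform bounds by convexity is the method of Pollard [13] and Hjort and Pollard [3]; Brunel [2] adapts it to geodesically convex losses. Those arguments localize the minimizer through convexity of the criterion itself, which fails here. Nakabayashi [9] splits the squared distance into a quadratic and a convex part, as we do, and then applies the bracketing central limit theorem under stronger moment and smoothness assumptions. Dyadic scales and the final completion of a square are standard [12,14]. What we add is the use of convexity at all scales at once.

Section 2 fixes the representation of graphs, Section 3 states and discusses the results, and Section 4 sums up. Appendix A is the complete proof of the central limit theorem. Appendix B shows that the correction cannot be avoided.

## 2 Representation of Graphs by Orbits

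We use the model of [6]. A graph of order $n$ with attributes in $\mathbb R^p$ is described by an $(n\times n)$-matrix of attributes, that is, by a vector in $\mathcal X=\mathbb R^D$ with $D=pn^2$. A group $\Gamma$ of vertex permutations acts on $\mathcal X$. A *graph* is an orbit $X=[x]$, and the elements of the orbit are its *vector representations*. The quotient $\mathcal X_{\mathcal Q}=\mathcal X/\Gamma$ carries the *intrinsic metric*
$$d([x],[y])=\min_{\gamma\in\Gamma}\|\gamma x-y\|.$$
Vectors $x$ and $y$ are *optimally aligned* if $\|x-y\|=d([x],[y])$. All we need about $\Gamma$ is that it is a finite group of orthogonal maps.

## 3 The Fréchet Sample Mean

This section presents the results in the order in which the appendices prove them.

### 3.1 The Fréchet Mean and Its Estimators

Let $X,X_1,X_2,\dots$ be independent and identically distributed random graphs. The *Fréchet function* and its empirical version are
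$$F(Y)=\mathrm E\,d(X,Y)^2,\qquad \hat F_N(Y)=\frac1N\sum_{i=1}^N d(X_i,Y)^2 .$$
Throughout, $F$ is finite and $M$ is a *Fréchet mean*, that is, a minimizer of $F$ on $\mathcal X_{\mathcal Q}$. It need not be unique.

Fix $m\in M$. Let $x\in X$ and $x_i\in X_i$ be optimally aligned with $m$, with ties broken lexicographically. These vectors are independent and identically distributed, and $\mathrm E\|x\|^2<\infty$. Put
$$z_N=\frac1N\sum_{i=1}^N(x_i-m),\qquad \Sigma=\mathrm E\,(x-m)(x-m)^{\top}.$$

We study random graphs $\hat M_N$ with
$$\hat F_N(\hat M_N)\le\inf_Y\hat F_N(Y)+o_P(1/N),\qquad d(\hat M_N,M)=o_P(1). \tag{1}$$
The difference $\hat M_N-M$ of [6] is understood as $h_N=\hat m_N-m$, where $\hat m_N\in\hat M_N$ is optimally aligned with $m$.

In [6], the infimum in (1) is printed with $F$ in place of $\hat F_N$. This must be read as a misprint. For a single vertex with attribute $\pm1$, each with probability $1/2$, the constant sequence $\hat M_N=M$ satisfies the printed hypotheses, although $h_N=0$ and $\Sigma=1$.

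### 3.2 Characterization of the Fréchet Function

To compare $F$ with its Euclidean counterpart, we measure what is saved by aligning $x$ afresh when $m$ moves to $m+h$. The *realignment gain* is
$$r(x,h)=\|x-m-h\|^2-d([x],[m+h])^2=2\max_{\gamma\in\Gamma}\langle\gamma x-x,\,m+h\rangle. \tag{2}$$
We write $R(h)=\mathrm E\,r(x,h)$ and $\hat R_N(h)=\frac1N\sum_{i=1}^N r(x_i,h)$.

**Lemma 1 (Realignment Gain).** *The function $r(x,\cdot)$ is convex and nonnegative, $\mathrm E\,x=m$, and for all $h\in\mathcal X$*
$$F([m+h])-F(M)=\|h\|^2-R(h)\ \ge\ 0, \tag{3}$$
$$\hat F_N([m+h])-\hat F_N(M)=\|h\|^2-\hat R_N(h)-2\langle z_N,h\rangle. \tag{4}$$
*For each $u\in\mathcal X$, the function $v_u(t)=\mathrm E\,[r(x,tu)^2]/t^2$ is bounded on $t>0$ and tends to $0$ as $t\downarrow0$. Almost surely, $x$ is the only representation of $X$ optimally aligned with $m$.*

By the last assertion, the tie-breaking rule is immaterial, and $\Sigma$ is the covariance matrix of [6]. The identity $\mathrm E\,x=m$ is [6, Theorem 1], which we reprove. The absence of ties is an analogue of a theorem of Le and Barden [8].

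### 3.3 A Uniform Law of Large Numbers

The following estimate takes the place of empirical process theory. It needs no assumption on the distribution beyond finiteness of $F$.

**Proposition 1 (Uniform Approximation).** *As $N\to\infty$,*
$$\Delta_N=\sup_{h\in\mathcal X}\frac{|\hat R_N(h)-R(h)|}{\|h\|^2+1/N}=o_P(1).$$

Since the supremum extends over the whole space, we may insert $h_N$ without first knowing its rate of convergence.

### 3.4 A Central Limit Theorem

The limit depends on the second-order behavior of $F$ at its minimum.

**Theorem 1 (Central Limit Theorem).** *Let $\hat M_N$ satisfy (1). Suppose that*
$$F([m+h])=F(M)+h^{\top}Hh+o(\|h\|^2)\qquad(h\to0) \tag{5}$$
*for a symmetric positive definite matrix $H$. Then*
$$\sqrt N\,h_N=H^{-1}\frac1{\sqrt N}\sum_{i=1}^N(x_i-m)+o_P(1).$$
*Hence $\sqrt N\,h_N$ converges in distribution to $\mathcal N(0,H^{-1}\Sigma H^{-1})$.*

The theorem assumes neither a density nor bounded support, and $M$ may have nontrivial automorphisms. The statement can also be derived from [14, Theorem 5.23], so the contribution here is the proof.

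### 3.5 Validity of the Euclidean Formula

The conclusion of [6, Theorem 4] is the expansion
$$\sqrt N\,h_N=\frac1{\sqrt N}\sum_{i=1}^N(x_i-m)+o_P(1), \tag{6}$$
with the resulting limit $\mathcal N(0,\Sigma)$. This is the case $H=I$ of Theorem 1. The next result shows that there is no other case in which (6) holds.

**Theorem 2 (Range of the Euclidean Formula).** *Let $\hat M_N$ satisfy (1). Then (6) holds if and only if $R(h)=o(\|h\|^2)$ as $h\to0$, that is, if and only if (5) holds with $H=I$.*

Thus assumption (5) loses nothing: Theorem 1 covers every true instance of the theorem of [6].

For example, (6) holds for every distribution with finite support, and so for all distributions of unweighted graphs of order $n$. Indeed, by Lemma 1 each atom $x$ satisfies $\langle\gamma x-x,m\rangle<0$ whenever $\gamma x\ne x$. By (2), $R$ then vanishes near $0$.

### 3.6 Graphs with Two Vertices

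The theorem of [6] requires $M$ to be "nonsingular", a term that the paper does not define. It may mean that $m$ has trivial stabilizer, or that $F$ has a nonsingular Hessian at $M$. Even both together do not suffice.

**Proposition 2 (Counterexample).** *There is a boundedly supported distribution on graphs with two vertices with the following properties:*

1. *The Fréchet mean is unique and has trivial stabilizer.*
2. *Near the mean, $F$ is smooth with positive definite Hessian.*
3. *The exact sample means satisfy (1), but one coordinate of $\sqrt N\,h_N$ has a normal limit of variance $64/49$, where $\Sigma$ predicts $1$.*

The cause is probability mass near the points where the optimal alignment changes. The same effect is known for $k$-means [11], on the circle [4], and on compact manifolds [5].

## 4 Conclusion

The squared distance to a graph is a quadratic minus a convex gain, and at a Fréchet mean the expected gain is at most quadratic. These two facts reduce the central limit theorem to Chebyshev's inequality at finitely many points per dyadic scale. The gain also determines the form of the result: the Euclidean expansion of Jain and Obermayer holds precisely when the expected gain vanishes to second order.

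## A Proof of the Central Limit Theorem

### A.1 Proof of Lemma 1

By (2), $r(x,\cdot)$ is a maximum of affine functions, one of which is zero. It is therefore convex and nonnegative. Optimal alignment means $\langle\gamma x-x,m\rangle\le0$ for all $\gamma$, so $r(x,h)\le4\|x\|\|h\|$. Expanding the square in (2) gives
$$d(X,[m+h])^2-d(X,M)^2=\|h\|^2-r(x,h)-2\langle x-m,h\rangle .$$
Averaging over the sample gives (4). The expectation of the left side is nonnegative, since $M$ minimizes $F$. For $h=\mathrm E\,x-m$, the expectation of the right side is at most $-\|h\|^2$. Hence $\mathrm E\,x=m$, and (3) follows.

As $r(x,\cdot)$ is convex and vanishes at $0$, the quotient $r(x,tu)/t$ decreases to a nonnegative limit as $t\downarrow0$. By (3), the quotient has expectation at most $t\|u\|^2$, so the limit is zero almost surely. The quotient is also at most $4\|x\|\|u\|$, which is square integrable. Thus $v_u$ is bounded, and $v_u(t)\to0$ by dominated convergence.

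Finally, suppose that $\gamma x\ne x$ is also optimally aligned with $m$. Then one of the $2D$ signed coordinate vectors $u$ satisfies $r(x,tu)/t\ge2\langle\gamma x-x,u\rangle>0$ for all $t>0$. By the preceding paragraph, this has probability zero. ∎

### A.2 Proof of Proposition 1

*Step 1: a finite test set.* Fix $0<\varepsilon\le1$, put $L=4D+1$, and let $B$ be the closed unit ball. Let $U$ consist of the vertices of the cube $[-2,2]^D$ and a finite $\varepsilon/(2L)$-net in $B$. We claim that for all convex functions $f,g\ge0$ on $\mathcal X$ with $g(u)\le\|u\|^2$,
$$|f-g|\le\varepsilon\ \text{ on }U\quad\Longrightarrow\quad|f-g|\le2\varepsilon\ \text{ on }B. \tag{7}$$

Indeed, both functions are at most $L$ at the vertices, and hence on the cube. For distinct $u,u'\in B$, the point $u''=u'+(u'-u)/\|u'-u\|$ lies in the cube, so convexity gives
$$\frac{f(u')-f(u)}{\|u'-u\|}\le f(u'')-f(u')\le L .$$
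The same holds for $g$. Thus $f-g$ is $2L$-Lipschitz on $B$, which proves (7).

*Step 2: all scales at once.* For $k=0,1,2,\dots$ put
$$t_k=\frac{2^k}{\sqrt N},\qquad f_k(u)=\frac{\hat R_N(t_ku)}{t_k^2},\qquad g_k(u)=\frac{R(t_ku)}{t_k^2}.$$
These functions are convex and nonnegative, and $g_k(u)\le\|u\|^2$ by (3). The variable $f_k(u)$ has mean $g_k(u)$ and variance at most $v_u(t_k)/(Nt_k^2)=4^{-k}v_u(t_k)$. By Chebyshev's inequality,
$$P\bigl(|f_k(u)-g_k(u)|>\varepsilon\text{ for some }u\in U,\ k\ge0\bigr)\le\frac1{\varepsilon^2}\sum_{u\in U}\sum_{k\ge0}4^{-k}\,v_u\!\left(\frac{2^k}{\sqrt N}\right).$$
The right side tends to $0$ as $N\to\infty$, because each $v_u$ is bounded and has limit $0$ at $0$.

Outside this event, (7) gives $|\hat R_N(h)-R(h)|\le2\varepsilon t_k^2$ for all $k$ and all $\|h\|\le t_k$. Given $h$, the least such $k$ has $t_k^2\le\max(1/N,\,4\|h\|^2)$. Therefore $P(\Delta_N>8\varepsilon)\to0$. ∎

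### A.3 Proof of Theorem 1

By (3), (4), (5) and Proposition 1, every random sequence $h=o_P(1)$ satisfies
$$\hat F_N([m+h])-\hat F_N(M)=h^{\top}Hh-2\langle z_N,h\rangle+o_P(1)\,(\|h\|^2+1/N).$$
Apply this to $h_N$ and to $w_N=H^{-1}z_N=O_P(N^{-1/2})$, and subtract. With $e_N=h_N-w_N$, the explicit terms differ by exactly $e_N^{\top}He_N$. So (1) yields
$$e_N^{\top}He_N\le o_P(1)\,(\|h_N\|^2+\|w_N\|^2+1/N)\le o_P(1)\,(\|e_N\|^2+1/N).$$
Let $\lambda>0$ be the least eigenvalue of $H$. Then $(\lambda-o_P(1))\,N\|e_N\|^2\le o_P(1)$, so $\sqrt N\,e_N=o_P(1)$. This is the asserted expansion. The limit law follows from the classical central limit theorem for the centered vectors $x_i-m$. ∎

## B Necessity of the Correction

### B.1 Proof of Theorem 2

The two forms of the condition agree by (3), and sufficiency is Theorem 1. Conversely, assume (6) and put $q_N(u)=N R(u/\sqrt N)$. These functions are convex with $0\le q_N(u)\le\|u\|^2$. As in A.2, they are uniformly Lipschitz on each ball.

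It suffices to show that every locally uniform limit $q$ of a subsequence is zero. For then $\max_Bq_N\to0$ by the Arzelà–Ascoli theorem, and for $0<\|h\|\le1$ the choice $N=\lfloor\|h\|^{-2}\rfloor$ gives $R(h)\le2\|h\|^2\max_Bq_N$.

*Step 1: $q$ vanishes on the range $W$ of $\Sigma$.* Put $Z_N=\sqrt N z_N$. Along the subsequence, (4) and Proposition 1 give, for every random sequence $u=O_P(1)$,
$$N\bigl(\hat F_N([m+u/\sqrt N])-\hat F_N(M)\bigr)=\|u-Z_N\|^2-\|Z_N\|^2-q(u)+o_P(1).$$
Fix $s>0$ and compare $u=\sqrt N h_N=Z_N+o_P(1)$ with $u=(1+s)Z_N$. We obtain
$$s\,q(Z_N)\le q((1+s)Z_N)-q(Z_N)\le s^2\|Z_N\|^2+o_P(1).$$
The first inequality uses convexity and $q(0)=0$. The second uses (1) and continuity of $q$.

In the limit, $q(Z)\le s\|Z\|^2$ almost surely, where $Z\sim\mathcal N(0,\Sigma)$. Since $s$ is arbitrary and $Z$ has support $W$, the function $q$ vanishes on $W$.

*Step 2: the remaining directions, if $\Sigma$ is singular.* By (2), $r(x,tm)=0$ for $t\ge-1$, so $q$ vanishes on $\mathbb Rm$. By convexity it vanishes on $S=W+\mathbb Rm$, a subspace that contains $x$ almost surely.

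For $\gamma\in\Gamma$ let $T_\gamma=\{\gamma y-y:y\in S\}$. The identity $\|\gamma y-y\|^2=-2\langle\gamma y-y,y\rangle$ shows that $T_\gamma\cap S^\perp=\{0\}$, that is, $T_\gamma^\perp+S=\mathcal X$. Given $u\in\mathcal X$, we can thus choose $u_\gamma\in S$ with $u-u_\gamma\perp T_\gamma$. Almost surely,
$$r(x,tu)=2\max_{\gamma}\langle\gamma x-x,\,m+tu_\gamma\rangle\le\sum_{\gamma}r(x,tu_\gamma).$$
Hence $q(u)\le\sum_\gamma q(u_\gamma)=0$. ∎

### B.2 Proof of Proposition 2

Take $n=p=2$, and let $\Gamma$ be generated by the swap of the two vertices. Consider edgeless graphs with vertex attributes $(a,b)/\sqrt2$ and $-(a,b)/\sqrt2$. Their representations form a plane $V\subset\mathcal X$ with orthonormal coordinates $(a,b)$, on which the swap acts as $-I$. Let $a$ be uniform on $[0,4]$, and let $b$ be an independent uniform sign.

Write $y=(s,t)+y'$ with $(s,t)\in V$ and $y'\perp V$. After a swap we may assume $s\ge0$. Then
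$$d(X,[y])^2=a^2+b^2+\|y\|^2-2|as+bt| .$$
The expectation $\mathrm E|as+bt|=\mathrm E\max(as,|t|)$ equals $2s+t^2/(8s)$ if $|t|<4s$, and equals $|t|$ otherwise. Thus, for a constant $c$,
$$F([y])=c+\|y'\|^2+\begin{cases}(s-2)^2+t^2-\dfrac{t^2}{4s}, & |t|<4s,\\[2mm] s^2+(|t|-1)^2+3, & |t|\ge4s.\end{cases}$$
The last summand vanishes at $(2,0)$ and is positive elsewhere. This is clear except in the first case with $s\le1/4$, where it follows from $t^2/(4s)<1<(s-2)^2$.

So $m=(2,0)$ represents the unique Fréchet mean, and the swap does not fix it. Near $m$ the function is smooth. It satisfies (5) with $H$ equal to $7/8$ in the direction of $t$ and to the identity on the orthogonal complement.

For consistency we use [1, Theorem 2.3]: in a metric space whose closed bounded sets are compact, if $F$ is finite and has a unique minimizer, then every measurable selection of minimizers of $\hat F_N$ converges to it almost surely. Hence exact sample means satisfy (1).

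Finally, $x=(a,b)$ almost surely, so $\Sigma$ assigns variance $1$ to the $t$-coordinate. By Theorem 1, the limit variance of this coordinate of $\sqrt N\,h_N$ is $(8/7)^2=64/49$. ∎
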